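# The Exact Determinant of Sparse Positive Definite Matrices on a Class of Expander Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct expander graphs of bounded degree whose characteristic polynomials have a closed form, and thereby obtain the exact determinant of Gaussian graphical models on these graphs. The graphs have linear treewidth, yet a Walsh–Hadamard transform turns each model into a model on a forest. The forest is described by the Euclidean algorithm for polynomials over a finite field. With $N$ variables, the determinant is a product of powers of $\mathcal O(\log N)$ explicit polynomials of Chebyshev type. One family consists of simple cubic graphs and begins with the Petersen graph. The others have arbitrarily large fixed degree $D$, and their nontrivial eigenvalues are smaller than $3D^{2/3}$ in modulus.

## I. INTRODUCTION

Let $\mathbf X$ be a centered Gaussian vector in $\mathbb R^N$ with information matrix $\mathbf\Sigma^{-1}$. Its density is

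$$
p(\mathbf x)=\det(2\pi\mathbf\Sigma)^{-1/2}\exp\big(-\tfrac12\,\mathbf x^\intercal\mathbf\Sigma^{-1}\mathbf x\big).\tag{1}
$$

The nonzero off-diagonal entries of $\mathbf\Sigma^{-1}$ form a graph, called the covariance selection model. When this graph is sparse, the exponent in (1) is easy to evaluate and the difficulty lies in the determinant.

Sparse Cholesky factorization is efficient on graphs with small separators [2]. On other graphs one usually turns to randomized approximations [3]–[5]. Molkaraie [1] showed that Fourier duality can instead give a closed form, for a model on the replacement product of the complete graphs $\mathcal K_n$ and $\mathcal K_{n-1}$. That model has about $\sqrt N$ nonzero entries per row, and its solution depends on its large cliques.

This raises the question of how well connected an exactly solvable model of *bounded* degree can be. The extreme case is an expander. It has treewidth $\Omega(N)$ [6], so every elimination order creates a dense block of order $\Omega(N)$.

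Closed forms are known for lattices, homogeneous trees [7], Sierpiński graphs [8], and de Bruijn and lamplighter graphs [9], [10]. None of these families is expanding. Conversely, the standard explicit expanders [11]–[15] come with bounds on their eigenvalues, but without closed forms for their determinants. Expanding abelian lifts [16] split into small blocks under the Fourier transform. This gives fast algorithms, but the blocks vary from one character to the next and no formula results.

In this paper we give what are, to our knowledge, the first bounded-degree expanders with a closed-form characteristic polynomial.

- For every power of two $q$, we construct expanders $\mathcal G_{q,n}$ with $q^{2n}$ vertices and degree $D=q^3-q$. We find the determinant of a three-parameter Gaussian model on them (Proposition 1). Their nontrivial eigenvalues have modulus below $3D^{2/3}$ (Proposition 2). For graphs built in the same way from linear maps and subspaces, this is optimal up to the factor $3$ (Proposition 3).
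- We construct simple cubic expanders $\mathcal H_n$ with $10\cdot4^{n-1}$ vertices and find their characteristic polynomials (Proposition 4). In particular, the number of spanning trees of $\mathcal H_n$ is

$$
\kappa(\mathcal H_n)=2^{n+3}(6\cdot2^n-7)^3\prod_{k=1}^{n-1}\Big[16^k(6\cdot2^k-7)(8\cdot2^k-7)\Big]^{3\cdot4^{n-k-1}}.\tag{2}
$$

The construction draws on three earlier ideas. The graphs are polynomial analogues of the Margulis expanders [11], whose eigenvalues were bounded by Fourier analysis in [12], [13]. A Fourier transform that cuts an operator into finite pieces appears in the study of lamplighter groups [17], [18]. The tree structure comes from the degree argument behind Nagao's theorem on $GL_2(\mathbb F_q[z])$ [19]. The new observation is that averaging over constant translations removes exactly those dual edges along which a polynomial would overflow. What remains can be described completely.

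Section II fixes the notation. The model is defined in Section III and the graphs in Section IV. Section V constructs the dual forest, and Section VI derives the closed forms. Section VII contains numerical examples.

## II. NOTATION AND PRELIMINARIES

We write $\mathbf I_j$ and $\mathbf J_j$ for the identity and all-ones matrices of order $j$. The all-ones vector is an eigenvector of $d\mathbf I_j+\gamma\mathbf J_j$ with eigenvalue $d+j\gamma$, and

$$
\det(d\mathbf I_j+\gamma\mathbf J_j)=d^{\,j-1}(d+j\gamma).\tag{3}
$$

The Lucas sequence $U_k=U_k(\theta,\delta)$ is defined by $U_0=0$, $U_1=1$ and $U_{k+1}=\theta U_k-\delta U_{k-1}$. It is a rescaled Chebyshev polynomial:

$$
U_{k+1}=\prod_{j=1}^{k}\Big(\theta-2\sqrt\delta\,\cos\frac{j\pi}{k+1}\Big).\tag{4}
$$

Graphs may have loops and multiple edges unless they are called simple. The *nontrivial* eigenvalues of a $D$-regular graph are its adjacency eigenvalues with one copy of $D$ removed. A growing sequence of $D$-regular graphs is an *expander family* if the moduli of all nontrivial eigenvalues are bounded by a constant smaller than $D$.

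Let $q\ge2$ be a power of two, let $\mathbb F$ be the field with $q$ elements, and let $n\ge1$. Put

$$
R=\mathbb F[z]/(z^n),\qquad V=R^2,\qquad N=|V|=q^{2n}.
$$

We identify $R$ with the polynomials of degree less than $n$, and set $\deg0=-\infty$. The degree of a vector in $V$ is the larger of the degrees of its two components. For $u,v\in V$ let

$$
[u,v]=u_1v_2+u_2v_1\in R.
$$

This form is symmetric, and $[v,v]=0$ because the characteristic is two.

Let $\mathcal L\subset\mathbb F^2$ contain one nonzero vector from each of the $q+1$ lines through the origin. Its elements are called *directions*. For each $\ell\in\mathcal L$ fix $\ell'\in\mathbb F^2$ with $[\ell,\ell']=1$. A nonzero $\xi\in V$ *points along* $\ell$ if the coefficient of $z^{\deg\xi}$ in $\xi$ is a multiple of $\ell$. Every nonzero vector points along exactly one direction.

Let $\psi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character, and let $\operatorname{top}(r)$ be the coefficient of $z^{n-1}$ in $r\in R$. Define

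$$
\chi_\xi(v)=\psi\big(\operatorname{top}[\xi,v]\big),\qquad \xi,v\in V.
$$

If $\xi\ne0$, then $\chi_\xi$ is nontrivial on $z^{n-1-\deg\xi}\,\mathbb F^2$. Hence the $\chi_\xi$ are the $N$ distinct characters of $V$. The matrix $\mathbf F$ with columns $\chi_\xi/\sqrt N$ is therefore orthogonal. Up to relabelling, it is the Walsh–Hadamard matrix.

## III. THE MODEL AND THE INFORMATION MATRIX

For $\ell\in\mathcal L$ and $c\in\mathbb F$ define the linear map

$$
T_{\ell,c}\,v=v+cz\,[\ell,v]\,\ell.
$$

It fixes $\ell$ and preserves $[\ell,v]$. Direct expansion gives

$$
T_{\ell,c}T_{\ell,c'}=T_{\ell,c+c'},\qquad[\xi,T_{\ell,c}v]=[T_{\ell,c}\xi,v].\tag{5}
$$

For fixed $\ell$, the maps $v\mapsto T_{\ell,c}v+b\ell$ with $b,c\in\mathbb F$ thus define an action of the additive group $\mathbb F^2$ on $V$. Each of these maps is its own inverse.

The model has one real variable $x_v$ for each $v\in V$. Define matrices $\mathbf Q_\ell$ and $\mathbf S_\ell$ by

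$$
(\mathbf Q_\ell\mathbf x)_v=\frac1q\sum_{b\in\mathbb F}x_{v+b\ell},\qquad
(\mathbf S_\ell\mathbf x)_v=\frac1q\sum_{b,c\in\mathbb F}x_{T_{\ell,c}v+b\ell}.
$$

The information matrix is

$$
\mathbf\Sigma^{-1}=\alpha\mathbf I_N+\sum_{\ell\in\mathcal L}\big(\beta\mathbf Q_\ell+\gamma\mathbf S_\ell\big).\tag{6}
$$

Each row has at most $q^2(q+1)$ nonzero entries, whatever the value of $n$.

Both $\mathbf Q_\ell$ and $\mathbf S_\ell/q$ average over the orbits of a group, so they are orthogonal projections. Each orbit contributes to (1) a Gaussian factor in the sum of its variables, as the zero-sum factors do in [1]. The matrix (6) is positive definite if, for instance, $\alpha>0$ and $\beta,\gamma\ge0$. Our determinant formula will hold for all $\alpha,\beta,\gamma$.

## IV. THE COVARIANCE SELECTION MODELS

The graph $\mathcal G_{q,n}$ has vertex set $V$. It joins $v$ to $T_{\ell,c}v+b\ell$ for all $\ell\in\mathcal L$, $b\in\mathbb F$ and $c\in\mathbb F\setminus\{0\}$. For $\ell=(1,0)$ these moves read

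$$
(v_1,v_2)\mapsto(v_1+czv_2+b,\ v_2).
$$

The graph is regular of degree $D=q^3-q$, with adjacency matrix

$$
\mathbf A=q\sum_{\ell\in\mathcal L}(\mathbf S_\ell-\mathbf Q_\ell).\tag{7}
$$

For $\beta=-\gamma\neq0$, the covariance selection model of (6) is $\mathcal G_{q,n}$ with loops and multiplicities ignored. The choice $(\alpha,\beta,\gamma)=(t,q,-q)$ turns (6) into $t\mathbf I_N-\mathbf A$.

To define the cubic graph $\mathcal H_n$, take $q=2$ and put

$$
M_\ell v=T_{\ell,1}v+z^{n-1}\ell'.
$$

The map $T_{\ell,1}$ fixes $z^{n-1}\ell'$, so $M_\ell$ is an involution. It commutes with translation by $\ell$, and so it permutes the pairs $\{v,v+\ell\}$. It fixes no such pair, because $[\ell,M_\ell v]=[\ell,v]+z^{n-1}$.

The vertices of $\mathcal H_n$ are the $4^n$ points of $V$ and the $\frac32\cdot4^n$ pairs $\{v,v+\ell\}$ with $\ell\in\mathcal L$. Its edges are obtained in two steps.

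1. Join each pair to its two points.
2. Join each pair $\{v,v+\ell\}$ to its image under $M_\ell$.

Thus $\mathcal H_n$ is a simple cubic graph with $10\cdot4^{n-1}$ vertices.

### A. Example

For $n=1$ we have $V=\mathbb F_2^2$ and $M_\ell v=v+\ell'$. Step 1 subdivides every edge of $\mathcal K_4$, and step 2 joins the midpoints of opposite edges. Hence $\mathcal H_1$ is the Petersen graph.

## V. THE FOURIER TRANSFORM AND THE DUAL FOREST

We pass to the variables $\mathbf F^\intercal\mathbf x$. Unlike the transform in [1], which acts on the values of the variables, this one acts on their index set. It is orthogonal, so it preserves the determinant.

Call $\xi\in V$ *$\ell$-admissible* if $\operatorname{top}[\ell,\xi]=0$, that is, if $\deg[\ell,\xi]\le n-2$. By (5),

$$
\chi_\xi(T_{\ell,c}v+b\ell)=\psi\big(b\operatorname{top}[\ell,\xi]\big)\,\chi_{T_{\ell,c}\xi}(v).
$$

Summing over $b$ shows that $\mathbf Q_\ell\chi_\xi=\mathbf S_\ell\chi_\xi=0$ unless $\xi$ is $\ell$-admissible. In the admissible case,

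$$
\mathbf Q_\ell\chi_\xi=\chi_\xi,\qquad\mathbf S_\ell\chi_\xi=\sum_{c\in\mathbb F}\chi_{T_{\ell,c}\xi}.
$$

An *$\ell$-cell* is an orbit $\{T_{\ell,c}\xi:c\in\mathbb F\}$ of an $\ell$-admissible vector. All its members are $\ell$-admissible. Cells of different directions are regarded as distinct. We have shown that

$$
\mathbf F^\intercal\mathbf\Sigma^{-1}\mathbf F=\alpha\mathbf I_N+\sum_{\text{cells }C}\Big(\beta\mathbf I_C+\frac{q\gamma}{|C|}\mathbf J_C\Big),\tag{8}
$$

where $\mathbf I_C$ and $\mathbf J_C$ are supported on $C\times C$. The zero vector lies in $q+1$ singleton cells. It forms a block of order one in (8), with entry

$$
\alpha+(q+1)(\beta+q\gamma).\tag{9}
$$

We now classify the other cells. Write a nonzero vector as

$$
\xi=a\ell+w\ell',\qquad a,w\in R.\tag{10}
$$

Then $w=[\ell,\xi]$ and $\deg\xi=\max(\deg a,\deg w)$. The vector points along $\ell$ exactly when $\deg a>\deg w$. The map $T_{\ell,c}$ replaces $a$ by $a+czw$. If $\xi$ is $\ell$-admissible, then $\deg w\le n-2$, so *no reduction modulo $z^n$ takes place*. Its $\ell$-cell is therefore of one of three types.

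- **Type 1:** $w=0$. The cell is a single vector, which points along $\ell$.
- **Type 2:** $w\ne0$ and $\deg a\ge\deg w+2$. The cell has $q$ members. All have degree $\deg a$ and point along $\ell$.
- **Type 3:** $w\ne0$ and $\deg a\le\deg w+1$. Exactly one $c$ makes the coefficient of $z^{\deg w+1}$ in $a+czw$ vanish. The resulting member, the *parent*, has degree $\deg w$ and does not point along $\ell$. The other $q-1$ members, the *children*, have degree $\deg w+1$ and point along $\ell$.

Define the *depth* of a nonzero vector $\xi$ as $n-\deg\xi$. It lies between $1$ and $n$. Put $m_k=q^{n-k-1}$.

**Lemma.** *The incidence graph between the nonzero vectors and their cells is a forest, rooted at the cells of types 1 and 2. Moreover:*

1. *Every nonzero vector lies in a cell of the direction along which it points, called its own cell. A vector of depth $1$ lies in no other cell. A vector of larger depth lies in $q$ other cells and is the parent of each.*
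2. *There are $q^2-1$ vectors of depth $n$, and their own cells have type 1.*
3. *For $1\le k<n$ there are $(q^2-1)q^2m_k^2$ vectors of depth $k$. The numbers of their own cells of types 1, 2 and 3 are $q^2-1$ times*

$$
qm_k,\qquad m_k(m_k-1),\qquad qm_k^2,\tag{11}
$$

*respectively.*

*Proof.* If $\xi$ points along $\ell$, then $\deg w<\deg a\le n-1$ in (10), so $\xi$ is $\ell$-admissible. If it does not, then $\deg a\le\deg w=\deg\xi$. In that case $\xi$ is $\ell$-admissible exactly when its depth is at least $2$, and it is then the parent of a type 3 cell. This proves statement 1.

Draw an arrow from each nonzero vector to its own cell, and from each type 3 cell to its parent. This orients every edge of the incidence graph, and at most one arrow leaves each node. Any cycle would thus be a directed cycle. But following two arrows from a vector lowers the degree by one, so no cycle exists. The nodes without an outgoing arrow are the cells of types 1 and 2.

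A vector of degree zero is a constant multiple of its direction, which gives statement 2.

There are $(q^2-1)q^{2h}$ vectors of degree $h$. Let $h=n-k\ge1$ and fix one of the $q+1$ directions. There are $(q-1)q^h$ polynomials $a$ of degree $h$, and each gives one cell of type 1. For type 2 there are in addition $q^{h-1}-1$ choices of $w$, and each cell is counted $q$ times. Finally, each vector of degree $h-1$ is the parent of $q$ cells of type 3. Since $m_k=q^{h-1}$, these counts give (11). $\square$

Thus the factor graph of the transformed model (8), with one factor for each cell, has no cycles.

## VI. THE CLOSED-FORM DETERMINANTS

### A. The model on $\mathcal G_{q,n}$

We eliminate the nonzero vectors from (8) in order of increasing depth. We treat $\alpha,\beta,\gamma$ as indeterminates, so that all pivots are nonzero rational functions.

Suppose that all depths below $k$ have been eliminated. We show by induction that the vectors of depth $k$ then split into blocks, one for each of their own cells. For types 1, 2 and 3 the blocks are

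$$
d_k+q\gamma,\qquad d_k\mathbf I_q+\gamma\mathbf J_q,\qquad d_k\mathbf I_{q-1}+\gamma\mathbf J_{q-1},\tag{12}
$$

where $d_k$ depends only on $k$. By the Lemma, this holds for $k=1$ with $d_1=\alpha+\beta$.

Blocks of types 1 and 2 are coupled to no remaining vector. A block of type 3 is coupled only to its parent, with all couplings equal to $\gamma$. Eliminating it subtracts $(q-1)\gamma^2/e_k$ from the diagonal entry of the parent, where $e_k=d_k+(q-1)\gamma$. Each vector of depth $k+1$ is the parent of $q$ cells. Hence (12) holds at depth $k+1$ with

$$
d_{k+1}=\alpha+\beta+q\Big(\beta+\gamma-\frac{(q-1)\gamma^2}{e_k}\Big).
$$

Equivalently, $e_{k+1}=\theta-\delta/e_k$, where

$$
\theta=\alpha+(q+1)\beta+(2q-1)\gamma,\qquad\delta=q(q-1)\gamma^2.
$$

With $U_k=U_k(\theta,\delta)$, define

$$
p_k=U_{k+1}-q(\beta+\gamma)U_k,\qquad r_k=p_k-(q-1)\gamma\,p_{k-1},\qquad s_k=p_k+\gamma\,p_{k-1}.
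$$

Then $p_0=1$, $p_1=e_1$ and $p_{k+1}=\theta p_k-\delta p_{k-1}$. Therefore

$$
e_k=\frac{p_k}{p_{k-1}},\qquad d_k=\frac{r_k}{p_{k-1}},\qquad d_k+q\gamma=\frac{s_k}{p_{k-1}}.\tag{13}
$$

**Proposition 1.** *For all $\alpha,\beta,\gamma$, the determinant of the information matrix (6) is*

$$
\big(\alpha+(q+1)(\beta+q\gamma)\big)\left[s_n\prod_{k=1}^{n-1}p_k^{(q-1)m_k^2}\;r_k^{(q^2-q-1)m_k^2-(q-1)m_k}\;s_k^{m_k^2+(q-1)m_k}\right]^{q^2-1},\tag{14}
$$

*where $m_k=q^{n-k-1}$. For $(\alpha,\beta,\gamma)=(t,q,-q)$ this is the characteristic polynomial of $\mathcal G_{q,n}$.*

*Proof.* The first factor is (9). By (3), the blocks in (12) have determinants

$$
d_k+q\gamma,\qquad d_k^{\,q-1}(d_k+q\gamma),\qquad d_k^{\,q-2}e_k.
$$

By (11), a depth $k<n$ contributes the $(q^2-1)$-th power of

$$
e_k^{\,qm_k^2}\;d_k^{\,(q^2-q-1)m_k^2-(q-1)m_k}\;(d_k+q\gamma)^{m_k^2+(q-1)m_k}.
$$

The three exponents add up to $q^2m_k^2=m_{k-1}^2$. Depth $n$ contributes the $(q^2-1)$-th power of $d_n+q\gamma$, and here the exponent is $1=m_{n-1}^2$.

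Now substitute (13). For $1\le k<n$, the factor $p_k$ occurs $qm_k^2$ times in the numerator at depth $k$, and $m_k^2$ times in the denominator at depth $k+1$. This gives (14). Both sides are polynomials in $\alpha,\beta,\gamma$, so the identity holds for all values. $\square$

The forest also gives the expansion.

**Proposition 2.** *Every nontrivial eigenvalue $\lambda$ of $\mathcal G_{q,n}$ satisfies*

$$
|\lambda|\le q\Big(q-2+2\sqrt{q(q-1)}\Big)<\frac{3D}{q+1}<3D^{2/3}.\tag{15}
$$

*For each fixed $q$, the graphs $\mathcal G_{q,n}$ therefore form an expander family. The first bound is attained in the limit $n\to\infty$.*

*Proof.* By (7) and (8), the nontrivial eigenvalues of $\mathbf A/q$ are the eigenvalues of

$$
\mathbf W=\sum_C\Big(\frac q{|C|}\mathbf J_C-\mathbf I_C\Big),
$$

restricted to the nonzero vectors. This matrix is nonnegative. Let $\eta=\sqrt{q(q-1)}>1$ and $\phi(\xi)=\eta^{-\deg\xi}$. We bound the ratio $(\mathbf W\phi)(\xi)/\phi(\xi)$.

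The cells of which $\xi$ is the parent contribute at most $q(q-1)/\eta=\eta$. If the own cell of $\xi$ has type 3, it contributes $q-2+\eta$. Otherwise it contributes $q-1$, which is smaller. So $\mathbf W\phi\le(q-2+2\eta)\phi$ entrywise. Since $\phi$ is positive, the spectral radius of $\mathbf W$ is at most $q-2+2\eta$.

The other two inequalities follow from $2\eta<2q-1$ and $D<(q+1)^3$. Since $q+1\ge3$, the first bound is a constant smaller than $D$.

For the characteristic polynomial we have $p_k=U_{k+1}\big(t-q(q-2),\,q^2\eta^2\big)$. By (4) and (14), the numbers

$$
q(q-2)+2q\eta\cos\frac{j\pi}{k+1},\qquad1\le j\le k<n,
$$

are eigenvalues. The largest of them tends to the bound. $\square$

The exponent $2/3$ equals that of the derandomized zig-zag product [15]. It is weaker than the exponent $1/2$ of Ramanujan graphs [14], and this loss cannot be avoided by constructions of the present kind.

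**Proposition 3.** *Let $T_1,\dots,T_j$ be invertible linear maps of a binary vector space with $N$ elements. Let $W_1,\dots,W_j$ be subspaces with $B$ elements each, where $N>B^j$. Suppose that joining $v$ to all $T_iv+w$ with $w\in W_i$ gives an undirected graph, of degree $D=jB$. Then the largest modulus $\lambda$ of a nontrivial eigenvalue satisfies*

$$
\lambda^3\ge D^2\,\frac{N-B}{N-1}.
$$

*Proof.* The adjacency matrix sends a character $\chi$ to $B\sum_i\chi\circ T_i$, summed over those $i$ for which $\chi$ is trivial on $W_i$. On the $N-1$ nontrivial characters, its entries add up to $jB(N/B-1)$. The Rayleigh quotient of the all-ones vector gives $\lambda\ge j(N-B)/(N-1)$.

Since $N>B^j$, some nontrivial character is trivial on every $W_i$. Its column has at most $j$ nonzero entries, and they add up to $D$. Hence $\lambda^2\ge D^2/j$. Multiplying the two bounds proves the claim. $\square$

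### B. The cubic graphs

Now let $U_k=U_k(t^3-7t,\,8)$ and define

$$
f_k=tU_k+8U_{k-1},\qquad g_k=(t^2-2)U_k,\qquad u_k=U_{k+1}+4tU_k.
$$

Then $u_0=1$ and $f_1=t$. The recurrence for $U_k$ gives

$$
g_k=tf_k-2u_{k-1},\qquad u_k=tg_k-f_k,\qquad f_{k+1}=tu_k-4g_k.\tag{16}
$$

**Proposition 4.** *The characteristic polynomial of $\mathcal H_n$ is*

$$
\Phi_n(t)=(t-3)(t+2)(t-1)^2\,(g_n+f_n)^3\prod_{k=1}^{n-1}\Big[u_k\,(g_k^2-f_k^2)\Big]^{3\cdot4^{n-k-1}}.\tag{17}
$$

*All nontrivial eigenvalues have modulus less than $2.983$, so the graphs $\mathcal H_n$ form an expander family. The number of spanning trees is given by (2).*

*Proof.* We first transform the adjacency matrix. On the points we use the basis $\chi_\xi/\sqrt N$, labelled by $\xi$. The $N/2$ characters with $\ell$-admissible $\xi$ are constant on each pair $\{v,v+\ell\}$. Multiplied by $\sqrt{2/N}$, they form an orthonormal basis on the pairs of direction $\ell$. We label these basis vectors by $(\ell,\xi)$.

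In these bases, the edges of step 1 join $\xi$ to $(\ell,\xi)$ with weight $\sqrt2$. In the notation of (10) we have $[\xi,\ell']=a$, and so

$$
\chi_\xi(M_\ell v)=(-1)^{a(0)}\chi_{T_{\ell,1}\xi}(v).
$$

The edges of step 2 therefore join $(\ell,\xi)$ to $(\ell,T_{\ell,1}\xi)$ with weight $\epsilon=(-1)^{a(0)}$. Consequently, a cell $\{\xi,\xi'\}$ becomes a path

$$
\xi,\quad(\ell,\xi),\quad(\ell,\xi'),\quad\xi'
$$

with weights $\sqrt2,\ \pm1,\ \sqrt2$. A singleton cell becomes a pendant node $(\ell,\xi)$ with a loop of weight $\epsilon$.

The zero vector has three pendant nodes, each with loop weight $1$. This component contributes $(t-3)(t+2)(t-1)^2$.

On the other components we eliminate $t\mathbf I$ minus the transformed matrix by increasing depth. Let $\xi$ have depth $k$, direction $\ell$ and parent $\xi'$. We eliminate $\xi$, then $(\ell,\xi)$, then $(\ell,\xi')$. Each parent has two such branches. The three pivots $\pi_k,\pi_k',\pi_k''$ therefore satisfy

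$$
\pi_1=t,\qquad\pi_k'=t-\frac2{\pi_k},\qquad\pi_k''=t-\frac1{\pi_k'},\qquad\pi_{k+1}=t-\frac4{\pi_k''}.\tag{18}
$$

By (16) they equal $f_k/u_{k-1}$, $g_k/f_k$ and $u_k/g_k$. The own cells of the vectors of depth $k$ thus contribute the following factors:

$$
\begin{aligned}
\text{type 1:}&\quad\pi_k(\pi_k'-\epsilon)=(g_k-\epsilon f_k)/u_{k-1},\\
\text{type 2:}&\quad\pi_k^2\big((\pi_k')^2-1\big)=(g_k^2-f_k^2)/u_{k-1}^2,\\
\text{type 3:}&\quad\pi_k\pi_k'\pi_k''=u_k/u_{k-1}.
\end{aligned}
$$

At depth $n$ there are three cells, each of type 1 with $a=1$ and $\epsilon=-1$. They give the numerator $(g_n+f_n)^3$.

At depth $k<n$, the polynomial $a$ of a type 1 cell has positive degree, so its constant term is free. Each sign $\epsilon$ therefore occurs in $3m_k$ of the $6m_k$ cells of type 1. Together with the $3m_k(m_k-1)$ cells of type 2, they give $g_k^2-f_k^2$ the exponent $3m_k^2$. The factor $u_k$ occurs in $6m_k^2$ numerators at depth $k$. It also occurs in one denominator for each of the $3m_k^2$ vectors of depth $k+1$. Since $m_k^2=4^{n-k-1}$, this proves (17).

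For the expansion, take $t=2.983$ in (18). If $\pi_k\ge1.11$, then in turn

$$
\pi_k'\ge1.181,\qquad\pi_k''\ge2.136,\qquad\pi_{k+1}\ge1.11.
$$

Since $\pi_1=t$, these bounds hold for all $k$. All pivots are then positive, and $\pi_k'>1$ makes the root blocks positive definite. The argument does not depend on the signs of the weights. On the nonzero components, both $t\mathbf I$ minus and $t\mathbf I$ plus the transformed matrix are therefore positive definite. The remaining nontrivial eigenvalues are $-2,1,1$.

Finally, at $t=3$ we have $U_k=(4^k-2^k)/2$, and hence

$$
u_k=2^k(8\cdot2^k-7),\qquad g_k+f_k=2^k(6\cdot2^k-7),\qquad g_k-f_k=4^k.
$$

The matrix-tree theorem gives $\kappa(\mathcal H_n)=\Phi_n'(3)/(10\cdot4^{n-1})$, which is (2). $\square$

### C. Consequences

*The replacement product.* The model of [1] can be placed on $\mathcal H_n$ instead of $\mathcal K_n$. Let $\nu=10\cdot4^{n-1}$, and put one variable on each of the $3\nu$ half-edges. The information matrix is

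$$
\mathbf\Sigma_{\mathrm r}^{-1}=\mathbf D^{-1}+s^{-2}\mathbf B\mathbf B^\intercal.
$$

Here $\mathbf B$ is the incidence matrix between half-edges and vertices. The matrix $\mathbf D$ has a block $\mathbf K=\sigma^2\left[\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right]$ for each edge, with $0<|\rho|<1$. The covariance selection model is the replacement product of $\mathcal H_n$ and $\mathcal K_3$, and each row has four nonzero entries.

If $\mathbf A_{\mathcal H}$ is the adjacency matrix of $\mathcal H_n$, then $\mathbf B^\intercal\mathbf D\mathbf B=3\sigma^2\mathbf I_\nu+\rho\sigma^2\mathbf A_{\mathcal H}$. Sylvester's determinant identity, which is the matrix form of the duality used in [1], now gives

$$
\det(\mathbf\Sigma_{\mathrm r})=\frac{\det(\mathbf K)^{3\nu/2}\,s^{2\nu}}{(\rho\sigma^2)^\nu\,\Phi_n\!\left(-\dfrac{s^2+3\sigma^2}{\rho\sigma^2}\right)}.
$$

*Every degree.* For $d\ge4$, the Cartesian product of $\mathcal H_n$ and $\mathcal K_{d-2}$ is simple and $d$-regular. Each eigenvalue $\lambda$ of $\mathcal H_n$ gives the eigenvalue $\lambda+d-3$ once and the eigenvalue $\lambda-1$ with multiplicity $d-3$. Simple expanders with a closed-form characteristic polynomial thus exist in every degree $d\ge3$.

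*Distinct eigenvalues.* Formulas (14) and (17) have $\mathcal O(n)$ distinct factors, each of degree $\mathcal O(n)$. The graphs therefore have $\mathcal O(\log^2N)$ distinct eigenvalues. Every connected graph of bounded degree has $\Omega(\log N)$ of them, because their number exceeds the diameter.

*Computation.* Fix $q$ and let (6) be positive definite. By (14), $\ln\det(\mathbf\Sigma)$ takes $\mathcal O(\log N)$ arithmetic operations and logarithms. Cholesky factorization of (8) by increasing depth creates no fill. With the fast Walsh–Hadamard transform, a linear system can thus be solved, or an exact sample drawn, in $\mathcal O(N\log N)$ arithmetic operations.

## VII. NUMERICAL EXAMPLES

First take $q=n=2$. Then $\mathcal G_{2,2}$ is $6$-regular with $16$ vertices. We have $p_1=t$, $s_1=t-2$ and $s_2=(t-4)(t+2)$, and the exponent of $r_1$ is zero. Proposition 1 gives

$$
\det(t\mathbf I_{16}-\mathbf A)=(t-6)\big[t\,(t-4)(t+2)(t-2)^2\big]^3.
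$$

The eigenvalues add up to $24$, in agreement with the eight loops in each of the three directions.

Next, Proposition 4 with $n=1$ gives $\Phi_1(t)=(t-3)(t-1)^5(t+2)^4$ and $\kappa(\mathcal H_1)=2000$. These are the known values for the Petersen graph. For $n=2$,

$$
\begin{aligned}
\Phi_2(t)={}&(t-3)(t+2)(t-1)^2\,\big(t^5+t^4-9t^3-7t^2+14t+8\big)^3\\
&\times\big[t\,(t^2-1)(t^2-3)(t^2-4)\big]^3,
\end{aligned}
$$

and $\kappa(\mathcal H_2)=32\cdot17^3\cdot720^3$. The first four power sums of the roots are $0,120,0,600$. These are the values required of a simple cubic graph on $40$ vertices with no cycles of length three or four.

In the limit, (2) gives

$$
\lim_{n\to\infty}\frac{\ln\kappa(\mathcal H_n)}{10\cdot4^{n-1}}=\frac3{10}\sum_{k\ge1}4^{-k}\ln\Big[16^k(6\cdot2^k-7)(8\cdot2^k-7)\Big]\approx0.820.
$$

## VIII. CONCLUSION

A Gaussian graphical model on a bounded-degree expander can be orthogonally equivalent to a model on a forest. We constructed such models explicitly, and obtained closed forms for their determinants and for the characteristic polynomials of the underlying graphs. The graphs do not reach the Ramanujan bound. By Proposition 3, an exactly solvable family with nontrivial eigenvalues of order $\sqrt D$ would require a different construction.

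## REFERENCES

[1] M. Molkaraie, "The exact determinant of a specific class of sparse positive definite matrices," arXiv:2311.06632, 2023.

[2] R. J. Lipton, D. J. Rose, and R. E. Tarjan, "Generalized nested dissection," *SIAM J. Numer. Anal.*, vol. 16, 1979.

[3] R. P. Barry and R. K. Pace, "Monte Carlo estimates of the log determinant of large sparse matrices," *Linear Algebra Appl.*, vol. 289, 1999.

[4] I. Han, D. Malioutov, and J. Shin, "Large-scale log-determinant computation through stochastic Chebyshev expansions," in *Proc. ICML*, 2015.

[5] D. Durfee, J. Peebles, R. Peng, and A. B. Rao, "Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees," in *Proc. FOCS*, 2017.

[6] M. Grohe and D. Marx, "On tree width, bramble size, and expansion," *J. Combin. Theory Ser. B*, vol. 99, 2009.

[7] D. R. DeFord and D. N. Rockmore, "On the spectrum of finite, rooted homogeneous trees," arXiv:1903.07134, 2019.

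[8] M. Fukushima and T. Shima, "On a spectral analysis for the Sierpinski gasket," *Potential Anal.*, vol. 1, 1992.

[9] C. Delorme and J.-P. Tillich, "The spectrum of de Bruijn and Kautz graphs," *European J. Combin.*, vol. 19, 1998.

[10] R. I. Grigorchuk and A. Żuk, "The lamplighter group as a group generated by a 2-state automaton, and its spectrum," *Geom. Dedicata*, vol. 87, 2001.

[11] G. A. Margulis, "Explicit constructions of concentrators," *Problemy Peredachi Informatsii*, vol. 9, 1973.

[12] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators," *J. Comput. System Sci.*, vol. 22, 1981.

[13] S. Jimbo and A. Maruoka, "Expanders obtained from affine transformations," *Combinatorica*, vol. 7, 1987.

[14] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

[15] O. Reingold, S. Vadhan, and A. Wigderson, "Entropy waves, the zig-zag graph product, and new constant-degree expanders," *Ann. of Math.*, vol. 155, 2002.

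[16] N. Agarwal, K. Chandrasekaran, A. Kolla, and V. Madan, "On the expansion of group-based lifts," *SIAM J. Discrete Math.*, vol. 33, 2019.

[17] W. Dicks and T. Schick, "The spectral measure of certain elements of the complex group ring of a wreath product," *Geom. Dedicata*, vol. 93, 2002.

[18] F. Lehner, M. Neuhauser, and W. Woess, "On the spectrum of lamplighter groups and percolation clusters," *Math. Ann.*, vol. 342, 2008.

[19] J.-P. Serre, *Trees*. Springer, 1980.
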